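# On the optimal decay rate of random systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random symmetric zero-pattern whose off-diagonal entries are free with probability $p$ and whose diagonal entries are free with probability $q$. It is known to contain a Hurwitz matrix with high probability when $np-\log n\to\infty$ and $nq\to\infty$. We ask what decay rate such a matrix can have if its spectral norm is at most one. If in addition $\log(np)=o(\log(nq))$, we prove that the best rate is at most $(1+o(1))\tan(\pi q/4)$. We construct matrices that reach this value when $q\to0$, and when $q\to1/\ell$ for an integer $\ell\ge2$. The obstruction is the scarcity of short odd cycles. For dense patterns, $p=n^{-o(1)}$, we find the limiting rate whenever $q$ has a limit in $(0,1)$.

## 1. Introduction

A system structure is called stable if some choice of its free entries gives a Hurwitz matrix. A designer also needs to know how quickly the resulting system can be made to settle. Scaling a matrix scales its eigenvalues, so the relevant quantity is the decay rate per unit of gain. For a structure with graph $G$, we write $\gamma(G)$ for the best decay rate among its matrices of spectral norm at most one. Structural stability is the statement $\gamma(G)>0$.

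Graph conditions for structural stability were introduced in [1], and the symmetric case was characterized in [2]. Belabbas and Kirkoryan [3] computed the probability of stability for Erdős–Rényi graphs with edge probability $p$ and loop probability $q$. It tends to one when $np-\log n\to\infty$ and $nq\to\infty$. More recent work treats directed step-graphons [4] and the gap between the necessary and the sufficient conditions [5]. These results concern the positivity of $\gamma$, not its size. Optimal decay rates are known in other settings, such as oscillators with a freely chosen damping matrix [6].

For a graph with $n$ nodes and $M$ loops, the trace gives $\gamma\le M/n$. We show that if the graph is bipartite apart from its loops, then
$$\gamma(G)\le\tan\frac{\pi M}{4n},$$
and that nearly the same bound holds when short odd cycles are rare.

For random graphs in the stable range of [3] with $\log(np)=o(\log(nq))$, we match this bound in two cases. The rate is $(\pi/4+o(1))q$ if $q\to0$, and it tends to $\tan(\pi/4\ell)$ if $q\to1/\ell$ with $\ell\ge2$ an integer. We also find the limit for $p=n^{-o(1)}$ and every limiting loop density in $(0,1)$.

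For example, let $q=1/2$. The rate is $\sqrt2-1+o(1)$ as soon as $np-\log n\to\infty$. Raising the mean degree to any $n^{o(1)}$ gains nothing, whereas for constant $p$ the rate tends to $0.466\ldots$

Several ingredients are classical. Lemma 2.1 is a form of phase interlacing for accretive matrices [7]. Lemma 2.2 assembles reactance synthesis [8], as used for tridiagonal matrices in [9] and for trees in [10], with a discrete Volterra operator, in whose theory the constant $4/\pi$ is familiar [11]. Proposition 4.1 adapts the tree tilings of [12] to graphs with loops.

**Notation.** We write $\|\cdot\|$ for the spectral norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. The matrix $S$ has ones on the subdiagonal and zeros elsewhere. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

## 2. How fast can a system structure decay?

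Let $G$ be an undirected graph with $n$ nodes and $M$ loops. Its **zero-pattern** $Z_G$ consists of the real matrices whose entry $(u,v)$ vanishes unless $uv$ is an edge or a loop of $G$. These matrices need not be symmetric.

**Definition 2.1.** The **decay rate** of $G$ is
$$\gamma(G)=\max_{A\in Z_G,\ \|A\|\le1}\ \min_j\big(-\operatorname{Re}\lambda_j(A)\big).$$

We work throughout with $X=-A$, whose eigenvalues should lie far to the right. Adding edges or loops cannot decrease $\gamma$, and a single looped node has rate one. Block-diagonal matrices show that for any partition of the nodes into sets $V_i$,
$$\gamma(G)\ge\min_i\gamma(G[V_i]).\tag{1}$$

### 2.1 Graphs with few short odd cycles

For $|z|<1$ we have
$$\operatorname{Re}\arctan z=\frac12\arg\frac{1+iz}{1-iz}=\frac12\arctan\frac{2\operatorname{Re}z}{1-|z|^2}.$$
Consequently,
$$\operatorname{Re}\arctan z\ge\arctan(\operatorname{Re}z)\qquad\text{if }\operatorname{Re}z\ge0.\tag{2}$$
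For $\|X\|<1$, set $\Phi(X)=\sum_j\operatorname{Re}\arctan\lambda_j(X)$.

**Lemma 2.1.** *If $\|X\|,\|Y\|<1$, then $|\Phi(X)-\Phi(Y)|\le\frac\pi2\operatorname{rank}(X-Y)$.*

*Proof.* The matrix $C_X=(I+iX)(I-iX)^{-1}$ belongs to the convex set of matrices $C$ with $C+C^*\succ0$. On this set, $\sum_j\arg\lambda_j(C)$ is the continuous branch of $\arg\det C$ that vanishes at $I$. Its value at $C_X$ is $2\Phi(X)$.

Fix an orthonormal basis and let $C_j$ be the leading $j\times j$ block of $C$. The pivot $\det C_j/\det C_{j-1}=1/(C_j^{-1})_{jj}$ has positive real part. The sum of the arguments of the pivots is therefore the same continuous branch.

The difference $C_X-C_Y=2i(I-iX)^{-1}(X-Y)(I-iY)^{-1}$ has rank $r=\operatorname{rank}(X-Y)$. Choose the first $n-r$ basis vectors in its kernel. Then the first $n-r$ pivots of $C_X$ and $C_Y$ agree, and the arguments of each remaining pair differ by less than $\pi$. ∎

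**Theorem 2.1.** *If $G$ is bipartite after its loops are removed, then $\gamma(G)\le\tan(\pi M/4n)$.*

*Proof.* Let $X\in Z_G$ with $\|X\|<1$, and let $\Sigma$ be the diagonal sign matrix of the bipartition. The matrix $Y=-\Sigma X\Sigma$ has the same norm as $X$, and $\Phi(Y)=-\Phi(X)$. It differs from $X$ only at the $M$ loops. Lemma 2.1 gives $\Phi(X)\le\pi M/4$. Apply this and (2) to $\rho$ times an optimal matrix, and let $\rho\uparrow1$. ∎

Random graphs are far from bipartite, and reversing the sign of the diagonal can then increase the norm. The next proof shows that only a few singular values can become appreciably larger than one.

**Theorem 2.2.** *For every $\varepsilon>0$ there is an integer $g$ with the following property. If some set of $\tau$ nodes meets every odd cycle of $G$ of length between $3$ and $g$, then*
$$n\arctan\gamma(G)\le(1+\varepsilon)\frac\pi4(M+4\tau).$$

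*Proof.* We will choose $\rho\in(0,1)$, then an integer $h$, then an even integer $g\ge h$. Let $f$ be the Taylor polynomial of order $h$ of $\arctan(\rho^2z)$, and put $\eta=\sum_{j>h}\rho^j$. We require $2\eta<\rho^2$.

If $\|P\|,\|Q\|\le R$, telescoping gives
$$|\operatorname{tr}(P^j-Q^j)|\le2jR^j\operatorname{rank}(P-Q).\tag{3}$$
Use (3) for the Taylor remainder and Lemma 2.1 for the full series. For real matrices with $\|P\|,\|Q\|\le1/\rho$, we obtain
$$|\operatorname{tr}f(P)-\operatorname{tr}f(Q)|\le\Big(\frac\pi2+2\eta\Big)\operatorname{rank}(P-Q).\tag{4}$$
The remainder is imaginary on the imaginary axis, and its derivative has modulus at most $\eta$ on the unit disc. Hence, for $|z|\le1$ and $x=\operatorname{Re}z\ge0$, inequality (2) yields
$$\operatorname{Re}f(z)\ge\arctan(\rho^2x)-\eta x\ge(\rho^2-2\eta)\arctan x.\tag{5}$$

Let $X$ be optimal for $G$. Obtain $Y$ from $X$ by setting the rows and columns of the $\tau$ nodes to zero. Obtain $Y'$ from $Y$ by reversing the sign of the diagonal. Then
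$$\|Y\|\le1,\qquad\|Y'\|\le3,\qquad\operatorname{rank}(X-Y)\le2\tau,\qquad\operatorname{rank}(Y-Y')\le M.$$
A closed walk of length at most $g$ that avoids the $\tau$ nodes has an even number of non-loop steps. Its number of loop steps thus has the parity of its length. Expanding traces over closed walks, and using that $f$ is odd, we get
$$\operatorname{tr}f(Y')=-\operatorname{tr}f(Y),\qquad\operatorname{tr}(Y'^\top Y')^{g/2}=\operatorname{tr}(Y^\top Y)^{g/2}.\tag{6}$$

Let $m$ be the number of singular values of $Y'$ larger than $1/\rho$. Since $\sigma_j(Y')\ge\sigma_{j+M}(Y)$, the second identity in (6) gives
$$m\rho^{-g}\le\sum_j\sigma_j(Y)^g-\sum_{j>m}\sigma_j(Y')^g\le\sum_{j\le m+M}\sigma_j(Y)^g\le m+M.$$
Thus $m\le M/(\rho^{-g}-1)$.

Replace these $m$ singular values by zero, and call the result $Y''$. By (3), $|\operatorname{tr}f(Y')-\operatorname{tr}f(Y'')|\le3^{h+1}m$. The first identity in (6), together with (4) for $Y$ and $Y''$, gives
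$$2\operatorname{tr}f(Y)\le\Big(\frac\pi2+2\eta\Big)(M+m)+3^{h+1}m.$$
Finally, apply (4) to $X$ and $Y$, and (5) to the eigenvalues of $X$:
$$(\rho^2-2\eta)\,n\arctan\gamma(G)\le\Big(\frac\pi4+\eta\Big)(M+m+4\tau)+3^{h+1}m.$$
It remains to take $\rho$ close to one, $h$ so that $\eta$ is small, and $g$ so that $3^{h+1}/(\rho^{-g}-1)$ is small. ∎

### 2.2 Trees that reach the bound

**Lemma 2.2.** *Let $T$ be a tree on $\ell$ nodes with a loop at $v$, and suppose that $T$ or $T-v$ has a perfect matching. Put $\gamma=\tan(\pi/4\ell)$ and $a=\ell\gamma$. There is a skew-symmetric $B\in Z_T$ such that $X=ae_ve_v^\top+B$ has norm one and all its eigenvalues equal $\gamma$.*

*Proof.* Let $\mathcal R_k$ be the set of odd functions
$$R(s)=\sum_{j=1}^k\frac{c_j}{s-i\omega_j}$$
with $c_j>0$ and distinct real $\omega_j$. Call $\sum c_j$ the mass of $R$. Nonzero poles occur in conjugate pairs with equal residues, so $0$ is a pole exactly when $k$ is odd.

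If $R$ has mass one, then $1/R-s\in\mathcal R_{k-1}$. Indeed, $R$ has one zero between any two consecutive poles, and $1/R$ is odd with positive real part on the right half-plane.

We claim that every $R\in\mathcal R_\ell$ of mass one equals $((sI+B)^{-1})_{vv}$ for some skew-symmetric $B\in Z_T$. This is clear for $\ell=1$. In general, the components $T_i$ of $T-v$, rooted at the neighbors $v_i$ of $v$, satisfy the same matching hypothesis, and at most one has odd size. By distributing the poles we can write
$$1/R-s=\sum_ib_i^2R_i,\qquad R_i\in\mathcal R_{|T_i|}\text{ of mass one}.$$
Realize each $R_i$ on $T_i$ by induction, and set $B_{vv_i}=-B_{v_iv}=b_i$. The Schur complement formula proves the claim.

We apply the claim to
$$R(s)=\frac1a\cdot\frac{(s+\gamma)^\ell-(s-\gamma)^\ell}{(s+\gamma)^\ell+(s-\gamma)^\ell}.$$
This function is odd, has positive real part on the right half-plane, and is asymptotic to $1/s$. Its poles are the $\ell$ distinct points $i\gamma\cot((2j-1)\pi/2\ell)$. So it belongs to $\mathcal R_\ell$ and has mass one. The poles determine $\det(sI+B)=\frac12((s+\gamma)^\ell+(s-\gamma)^\ell)$, whence
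$$\det(sI+X)=\det(sI+B)\,(1+aR(s))=(s+\gamma)^\ell.$$

To find the norm, bring $X$ to lower triangular form by an orthogonal similarity. Its diagonal entries are $\gamma$, and its symmetric part has rank one. After changing signs of basis vectors, all entries below the diagonal are $2\gamma$. The triangular form is therefore $\gamma K$, where $K=(I+S)(I-S)^{-1}$.

Put $\theta=\pi/4\ell$ and $y_j=\cos((2j-1)\theta)>0$. Summing gives $(Ky)_j=\cot\theta\,\sin((2j-1)\theta)$. If $J$ reverses the coordinates, this reads $JKy=\cot\theta\,y$. The matrix $JK$ is symmetric and nonnegative, so $\|K\|=\cot\theta=1/\gamma$. ∎

A random graph with $q\to1/\ell$ may have slightly fewer than $n/\ell$ loops. We therefore need trees whose loop density is strictly below $1/\ell$ and whose rate is almost unchanged.

**Lemma 2.3.** *For $\ell\ge2$ and $t\ge1$ there is a tree $T$ with $\ell2^t$ nodes and $2^t-1$ loops such that*
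$$\gamma(T)\ge\frac{\tan(\pi/4\ell)}{1+3/\sqrt t}.$$
*It has a loopless leaf whose neighbor is loopless.*

*Proof.* Let $X=aP+B$, with $P=e_1e_1^\top$, be the matrix of Lemma 2.2 for a path with a loop at one end. Note that $a\le\|X\|=1$. Put $\delta=a/t$ and define
$$E_0=(0),\qquad E_{j+1}=\begin{pmatrix}E_j&\delta I\\-\delta I&(j+2)\delta I\end{pmatrix}.$$
The matrix $\left(\begin{smallmatrix}j&1\\-1&j+2\end{smallmatrix}\right)$ has the double eigenvalue $j+1$. By induction, all eigenvalues of $E_j$ equal $j\delta$.

The matrix $E_t$ is supported on a rooted tree with $2^t$ nodes, each having at most $t$ children. Its off-diagonal part thus has norm at most $2\delta\sqrt t$. Its diagonal entries lie in $[0,a+\delta]$, and exactly one of them is zero.

Set $\widehat X=E_t\otimes P+I\otimes B$. Its graph $T$ is that tree with a path attached at every node. The path at the loopless node provides the required leaf. Triangularizing $E_t$ shows that $\widehat X$ has the same eigenvalues as $X$.

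The convex function $x\mapsto\|xP+B\|$ equals one at $x=a$ and, by transposition, at $x=-a$. It is therefore at most $1+\delta$ on $[0,a+\delta]$. Hence $\|\widehat X\|\le1+\delta+2\delta\sqrt t\le1+3/\sqrt t$. ∎

### 2.3 Graphs with no restriction on the edges

For $0\le x<1$ and $0\le t\le\pi$, let
$$c_x(t)=\operatorname{Re}\frac{e^{it}+x}{1+xe^{it}}=\frac{(1+x^2)\cos t+2x}{1+x^2+2x\cos t}.$$
This function decreases strictly from $1$ to $-1$ in $t$. For $0<t<\pi$, it increases strictly from $\cos t$ towards $1$ in $x$. For $\mu\in(0,1)$ there is thus a unique $\Gamma(\mu)\in(0,1)$ with
$$\int_{\pi\mu}^{\pi}c_{\Gamma(\mu)}(t)\,dt=0,\tag{7}$$
and $\Gamma$ is continuous. Since $\int_0^\pi c_x=\pi x$, we have $\Gamma(\mu)\sim\mu$ as $\mu\to0$. The value $\Gamma(1/2)=0.466\ldots$ is the positive root of $2(1-x^2)\arctan x=\pi x^2$.

**Proposition 2.1.** *Let $\mu\in(0,1)$.*

*(a) Every graph with $M=\mu n$ loops has $\gamma(G)\le\Gamma(\mu)$.*

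*(b) For $0<x<\Gamma(\mu)$, some complete graph with $b$ nodes and $m<\mu b$ loops has rate at least $x$.*

*Proof.* (a) Put $\kappa=c_{\Gamma(\mu)}(\pi\mu)$, which is positive by (7), and let $\psi(y)=\min(y,\kappa)$. Let $u$ be the harmonic function on the unit disc with boundary values $\psi(\cos\theta)$. For $x\in[0,1)$,
$$u(x)=\frac1\pi\int_0^\pi\psi(c_x(t))\,dt.$$
Thus $u$ is strictly increasing on $[0,1]$, and $u(\Gamma(\mu))=\mu\kappa$.

We next show that $u(x+iy)\ge u(x)$. By symmetry assume $y>0$. Let $z^*$ be the reflection of $z$ in the line $\operatorname{Im}z=y/2$, and consider $u(z)-u(z^*)$ on the part of the disc above that line. It vanishes on the chord. On the arc it is nonnegative, since Jensen's inequality gives $u(z^*)\le\psi(\operatorname{Re}z^*)=u(z)$. The maximum principle proves the assertion.

For $X\in Z_G$ with $\|X\|<1$, let $H(\theta)$ be the Hermitian part of $(I+e^{-i\theta}X)(I-e^{-i\theta}X)^{-1}$. Each $H_{vv}(\theta)\,d\theta/2\pi$ is a probability measure under which $\cos\theta$ has mean $X_{vv}$. Moreover, $\operatorname{tr}H$ is the sum of the Poisson kernels at the eigenvalues. By Jensen's inequality,
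$$\sum_ju(\lambda_j(X))\le\sum_v\psi(X_{vv})\le M\kappa.$$
This extends by continuity to $\|X\|\le1$. For an optimal $X$ it gives $u(\gamma(G))\le\mu\kappa=u(\Gamma(\mu))$.

(b) The $b\times b$ matrix $X=(S+xI)(I+xS)^{-1}$ has all eigenvalues equal to $x$. Its norm is at most one, because
$$\|(I+xS)w\|^2-\|(S+xI)w\|^2=(1-x^2)(\|w\|^2-\|Sw\|^2)\ge0.$$
Its symmetric part is the Toeplitz matrix with symbol $c_x$. By Szegő's theorem [13], the eigenvalue distribution of that matrix converges, as $b\to\infty$, to the law of $c_x(t)$ for uniform $t\in[0,\pi]$.

Choose $\mu'\in(0,\mu)$ with $\int_{\pi\mu'}^\pi c_x<0$, and put $m=\lceil\mu'b\rceil$. For large $b$, we have $m<\mu b$, and the smallest $b-m$ eigenvalues of the symmetric part have negative sum. The largest $b-m$ have positive sum, since $\operatorname{tr}X>0$. By continuity, the form $w^\top Xw$ has trace zero on some subspace of dimension $b-m$.

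A traceless real quadratic form vanishes on every vector of some orthonormal basis: pick a null unit vector and repeat in its orthogonal complement. Thus $X$ is orthogonally similar to a matrix with $b-m$ zeros on the diagonal. ∎

## 3. Random graph models

We use the two models of [3].

**Definition 3.1 (Model A).** In $\mathcal G^n_{p,q}$, each non-loop edge is present with probability $p$ and each loop with probability $q$, all independently.

**Definition 3.2 (Model B).** The graph $\mathcal G^n_{N,M}$ is uniform among the graphs with $N$ non-loop edges and $M$ loops.

**Definition 3.3.** The parameters are **sparse** if
$$np-\log n\to\infty,\qquad nq\to\infty,\qquad\log(np)=o(\log(nq)).$$
They are **dense** if $p=n^{-o(1)}$.

We use Chernoff bounds and the following theorems of Erdős and Rényi; see [14]. If $np-\log n\to\infty$, then w.h.p. the random graph has no isolated node and, for even $n$, has a perfect matching. Under the same condition, the random bipartite graph with $n$ nodes on each side has a perfect matching w.h.p.

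We also need a rounding theorem.

**Lemma 3.1 (Lenstra, Shmoys and Tardos [15]).** *Suppose that items of size at most $w$ can be split among their allowed bins so that every bin receives at most $L$. Then each item can be placed whole in an allowed bin so that every bin receives at most $L+w$.*

## 4. Decay rates of random graphs

The upper bounds will follow from Section 2. For the lower bounds we partition the graph into pieces of known rate and apply (1).

### 4.1 Decay rate for model A

Write $d=np$. In the next two proofs we assume $d\le2\log n$, as we may by monotonicity. A *copy* of a graph with loops must have loops at the corresponding nodes, and it may have others.

**Proposition 4.1.** *Let $T$ be a fixed tree with $b$ nodes and $m$ loops, having a loopless leaf whose neighbor is loopless. If $np-\log n\to\infty$ and $q\to\mu\in(m/b,1)$, then $\gamma(\mathcal G^n_{p,q})\ge\gamma(T)$ w.h.p.*

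*Proof.* We partition the nodes into copies of $T$ and single looped nodes.

Expose the loops, and fix $\alpha$ with $(1-\mu)/(b-m)<\alpha<1/b$. W.h.p. we can choose disjoint sets $V_x$, $x\in T$, of size $k=\lfloor\alpha n\rfloor$, such that the sets indexed by loopless nodes of $T$ contain all loopless nodes of $G$. The nodes outside these sets form a reserve of linear size, all looped.

Now expose the edges. Call a node *bad* if it has fewer than $\alpha d/2$ neighbors in some $V_x$, and *good* otherwise. A node is bad with probability at most $n^{-\beta}$, where $\beta=\alpha/10$. This remains true if a bounded number of its potential neighbors are ignored. Put $K=\lceil2/\beta\rceil$ and $\eta=\alpha/40$. The following hold w.h.p.

1. There are $o(n)$ bad nodes, and every ball of radius $b$ contains fewer than $K$ of them.
2. No node is isolated. No node of degree at most $bK$ has a bad node other than itself within distance $b$.
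3. Every set of $j\le2\eta n$ nodes, $j\ge1$, spans fewer than $\alpha dj/8$ edges.
4. Any two disjoint sets of at least $\eta n$ nodes are joined by an edge.

The count in item 1 follows from Markov's inequality. The assertions about distances follow by counting trees of bounded size that would witness a failure. Their expected numbers are at most $nd^{O(1)}n^{-\beta K}$ and $nd^{O(1)}e^{-d}n^{-\beta}$. For items 3 and 4, the union bounds are
$$\sum_{j\le2\eta n}\Big[\frac{en}j\Big(\frac{4ej}{\alpha n}\Big)^{\alpha d/8}\Big]^j\qquad\text{and}\qquad4^ne^{-\eta^2dn}.$$
All these quantities tend to zero.

We first cover the bad nodes, one at a time, by disjoint copies of $T$. Each bad node plays the distinguished leaf, and the other nodes of its copy are good. By item 1, every node has at most $bK$ neighbors that are bad or already used, at every stage.

The current bad node has a good unused neighbor. This is immediate if its degree exceeds $bK$, and follows from item 2 otherwise. That neighbor needs no loop. Each further node $x$ of $T$ can then be placed greedily in $V_x$, since $\alpha d/2>bK$.

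Remove the $o(n)$ used nodes, and refill each $V_x$ to size $k$ from the reserve. Every remaining node has at least $\alpha d/4$ neighbors in each $V_x$.

We claim that any two of these sets are joined by a perfect matching. Otherwise, Hall's theorem gives a set $U$ on one of the two sides whose neighborhood $U'$ on the other side satisfies $|U'|<|U|\le\lceil k/2\rceil$. If $|U|\le\eta n$, then $U\cup U'$ contradicts item 3. If $|U|>\eta n$, then $U$ and its non-neighbors on the other side contradict item 4.

Take such a matching for each edge of $T$. Because $T$ is a tree, their union consists of $k$ disjoint copies of $T$. All uncovered nodes are looped. ∎

When $q\to0$ the pieces must grow with $n$. Lemma 2.2 leaves their shape free, so it suffices to balance their sizes.

**Proposition 4.2.** *If the parameters are sparse and $q\to0$, then $\gamma(\mathcal G^n_{p,q})\ge(\pi/4-o(1))q$ w.h.p.*

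*Proof.* Fix a small $\varepsilon>0$. We may assume that $n$ is even. Otherwise, generate the loops in two independent rounds, with probabilities $\varepsilon q$ and at least $(1-\varepsilon)q$. Set aside one node looped in the first round, and use only the second round for the rest.

Expose the edges and fix a perfect matching. A *block* is a connected set of nodes that is a union of matching edges. Every block has a spanning tree containing its matching. By Lemma 2.2 and (1), it suffices to partition the nodes into blocks of size at most $(1+O(\varepsilon))/q$, each containing a loop.

Let $s$ be an even integer with $s\sim\varepsilon/(300q)$, so that $s\to\infty$. Fix $\zeta>0$, sufficiently small in terms of $\varepsilon$. Write $\partial U$ for the number of edges leaving $U$. W.h.p., every connected set $U$ of size $j\le1/q$ has the following properties:

- (a) if $j\ge2$, then $\partial U\ge dj/100$;
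- (b) if $j\ge s$, then $|\partial U-dj|\le\varepsilon dj$;
- (c) if $j\ge s$, then $U$ spans at most $j-1+\zeta j$ edges.

To see this, note that the expected number of subtrees with $j$ nodes is at most $n(ed)^j$, and that $j\le1/q=o(n)$. Given such a subtree, the three properties fail for its node set with probabilities at most
$$e^{-0.9dj},\qquad2e^{-\varepsilon^2dj/4},\qquad\Big(\frac{ed}{\zeta nq}\Big)^{\zeta j}.$$
The first two union bounds tend to zero because $d\ge\log n$ and $s\to\infty$. By sparsity, the third is at most $n\sum_{j\ge s}(nq)^{-\zeta j/2}$. This tends to zero because $s\log(nq)/\log n\to\infty$, as one checks separately for $q\ge n^{-1/2}$ and $q<n^{-1/2}$.

*Forming cells.* Take a maximal family of disjoint blocks of size $s$. The components of the remaining graph are blocks of size less than $s$, and all edges leaving them end in the chosen blocks.

Spread the size of each component evenly over the edges leaving it. By (a) and (b), each chosen block receives at most $200s$. By Lemma 3.1, we can attach each component whole to an adjacent chosen block so that the resulting blocks have sizes between $s$ and $202s\le\varepsilon/q$. Call them *cells*. They do not depend on the loops.

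*Assigning cells to loops.* Now expose the loops. A cell $C$ contains one with probability at least $(1-\varepsilon)q|C|$, independently of the other cells. Let $e(C,C')$ count the edges between two cells, and put
$$W_C=\sum_{\substack{C'\ne C\\ C'\text{ has a loop}}}\frac{e(C,C')}{qd\,|C||C'|}.$$
By (b), $\mathbb EW_C\ge(1-\varepsilon)^2$. For adjacent cells, (c) applied to $C\cup C'$ gives $e(C,C')\le2\zeta(|C|+|C'|)$. Each summand is therefore at most
$$\frac{4\zeta}{qds}\le\frac{1300\,\zeta}{\varepsilon\log n}.$$
For small enough $\zeta$, Chernoff's bound gives $\mathbb P(W_C<(1-\varepsilon)^3)\le n^{-2}$. So w.h.p. $W_C\ge(1-\varepsilon)^3$ for every cell.

Let each loopless cell $C$ send the amount $e(C,C')/(qd|C'|W_C)$ to each looped cell $C'$. These amounts add up to $|C|$. A looped cell $C'$ receives at most
$$\frac{\partial C'}{qd|C'|(1-\varepsilon)^3}\le\frac{1+\varepsilon}{(1-\varepsilon)^3q}.$$
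Lemma 3.1 attaches every loopless cell whole to an adjacent looped cell. The rounding and the looped cell itself add at most $2\varepsilon/q$ to this bound, which gives the required partition. ∎

We can now collect the bounds.

**Theorem 4.1.** *Let $G=\mathcal G^n_{p,q}$, with sparse and dense parameters as in Definition 3.3 and $\Gamma$ as in (7). The following hold w.h.p.*

| Parameters | Loops | $\gamma(G)$ |
|---|---|---|
| sparse | any $q$ | at most $(1+o(1))\tan(\pi q/4)$ |
| sparse | $q\to0$ | $(\pi/4+o(1))\,q$ |
| sparse | $q\to1/\ell$, $\ell=2,3,\dots$ | $\tan(\pi/4\ell)+o(1)$ |
| sparse | $q\to\mu\in(0,1)$ | at least $\tan\big(\pi/(4\lceil1/\mu\rceil)\big)-o(1)$ |
| dense | $q\to\mu\in(0,1)$ | $\Gamma(\mu)+o(1)$ |

*Proof.* In all cases $M=(1+o(1))nq$ w.h.p. For sparse parameters and fixed $g$, the expected number of cycles of length between $3$ and $g$ is at most $g(np)^g=o(nq)$. Theorem 2.2 therefore applies w.h.p. with $\tau=o(M)$, for every fixed $\varepsilon$. This gives the first row, and Proposition 4.2 then gives the second.

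For the fourth row, apply Proposition 4.1 to the trees of Lemma 2.3 with $\ell=\lceil1/\mu\rceil$ and arbitrarily large fixed $t$. Their loop density is less than $1/\ell\le\mu$. The third row follows from the first and the fourth.

In the dense case, the upper bound is Proposition 2.1(a). For the lower bound, fix $x<\Gamma(\mu)$ and take the complete graph on $b$ nodes from Proposition 2.1(b). Choose sets $V_1,\dots,V_b$ of equal linear size, with a looped reserve, as in the proof of Proposition 4.1.

Suppose that $V_1\cup\dots\cup V_j$ has been partitioned into cliques with one node in each set, using only edges inside this union. Join a clique to a node of $V_{j+1}$ if that node is adjacent to all its members. This bipartite graph has independent edges of probability $p^j=n^{-o(1)}$, so it has a perfect matching w.h.p. After $b-1$ steps, (1) gives $\gamma(G)\ge x$. ∎

### 4.2 Model B

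**Theorem 4.2.** *The table of Theorem 4.1 also holds for $\mathcal G^n_{N,M}$, with $p=N/\binom n2$ and $q=M/n$.*

*Proof.* Let $p_\pm=\min\{1,p(1\pm N^{-1/3})\}$ and $q_\pm=\min\{1,q(1\pm M^{-1/3})\}$. Take edges and loops as initial segments of two uniformly random orders. By Chebyshev's inequality, this couples the models so that w.h.p.
$$\mathcal G^n_{p_-,q_-}\subseteq\mathcal G^n_{N,M}\subseteq\mathcal G^n_{p_+,q_+}.$$
Both pairs $(p_\pm,q_\pm)$ satisfy the hypotheses of the same row as $(p,q)$, and $\gamma$ is monotone. ∎

## 5. Summary and outlook

We have bounded how far the stability theorems of [3] can be strengthened to statements about speed. For sparse parameters, w.h.p. no choice of the free entries gives a decay rate above $(1+o(1))\tan(\pi q/4)$ per unit of spectral norm. When $q\to0$ or $q\to1/\ell$, this rate is available throughout the sparse range, starting just above the stability threshold. Some restriction on the density is necessary: the dense limit $\Gamma(\mu)$ exceeds $\tan(\pi\mu/4)$ by a factor tending to $4/\pi$ as $\mu\to0$.

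We have not determined the sparse limit when $1/\mu$ is not an integer, nor the rate for degrees $n^\beta$ with $0<\beta<1$. Our constructions also have repeated eigenvalues and optimize only the asymptotic decay. It would be useful to know how much of the rate survives a bound on the transient growth.
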